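\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclarePairedDelimiter\iprod{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\round}{round}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Unbiased Vertex Sampling in Subpolynomial Parallel Depth\\ for Binary Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GPU methods for binary integer programs turn a fractional point into binary candidates by independent sampling, which rarely satisfies many equality constraints. Carath\'eodory's theorem gives a feasible and unbiased sampler whenever the relaxation is integral, but the usual construction makes one constraint tight at a time. We show that almost all of this sequential dependence can be removed, for every polytope. Given a point $p$ of a polytope in $[0,1]^n$ described by $N$ inequalities, we sample a feasible point that has expectation exactly $p$ and lies within distance $\varepsilon$ of a vertex. The expected number of rounds of parallel linear algebra is $N^{o(1)}\log(1/\varepsilon)$, with no condition number and no structural assumption. For every integral relaxation, this yields binary samples that are always feasible and have exactly the prescribed marginals. If the inequalities have integer coefficients of size at most $\Delta$, then $O(\log^4(N\Delta))$ rounds suffice, whatever the equality constraints are. In that setting, with $\Delta$ polynomial, we also round deterministically in NC. As consequences, perfect graphs of bounded clique number can be optimally colored in NC, and all set packing and set covering problems with integral relaxations have NC approximation schemes.
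\end{abstract}

\section{Introduction}

First-order methods have made large continuous relaxations practical on GPUs, and they are now used as the basis of integer programming heuristics. The GFORS framework of Wei and Liang \cite{WL} takes this approach to binary integer programs (BIPs) of the form
\begin{equation}\label{eq:bip}
\min\bigl\{f(x):=\iprod{x,Qx}+\iprod{c,x}\ \big|\ x\in P\cap\{0,1\}^n\bigr\},
\qquad P:=\{x\in\R^n\mid Ax\ge b,\ Bx=d\}.
\end{equation}
Here the $N$ rows of $Ax\ge b$ include the bounds $0\le x\le\one$.

GFORS reads a fractional iterate $p$ as a vector of probabilities and draws candidates with independent coordinates. These candidates are unbiased and need no synchronization, but equality constraints defeat them. With $m$ disjoint constraints of the form $x_1+x_2+x_3=1$ and all probabilities equal to $1/3$, a candidate is feasible with probability $(4/9)^m$. Wei and Liang offer two remedies. The first eliminates totally unimodular (TU) equalities by substitution, which in this example gives $(8/9)^m$. The second is a sampler written for the problem at hand, to which their probability bounds no longer apply.

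One would like a single sampler that is always feasible, has expectation $p$, and needs few synchronization rounds. The first two properties can hold for all $p\in P$ if and only if $P$ is \emph{ideal}, meaning that all its vertices are binary. This class contains the TU formulations with integer right-hand sides and many that are not TU, such as clique formulations for perfect graphs. The classical sampler moves along a line to a random endpoint and repeats on the face it has reached. It may therefore take $n$ rounds, each depending on the last.

We prove that the third property is available whenever the first two are. The underlying result concerns arbitrary polytopes: $N^{o(1)}$ rounds suffice to move from any feasible point to within inverse polynomial distance of a random vertex, without changing the expectation. The method has three components.
\begin{itemize}
\item \emph{Symmetric steps.} Random steps shaped by a weighted ellipsoid change many slacks at once while preserving feasibility and expectation.
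\item \emph{Freezing, for small integer coefficients.} Constraints with small slack are held fixed, and a determinant potential shows that the remaining dimension vanishes after polylogarithmically many steps.
\item \emph{Recursive look-ahead, for arbitrary coefficients.} A recursive call produces a point at which few directions remain wide. Either that point is already a substantial improvement, or it is a preconditioner with which a good step can be computed quickly.
\end{itemize}

\subsection{Related Literature}

\paragraph{Dependent rounding.}
Independent rounding goes back to Raghavan and Thompson \cite{RT}. Methods that respect hard constraints include pipage rounding \cite{AS}, bipartite dependent rounding \cite{GKPS}, the cube method \cite{DT}, and randomized iterated rounding \cite{B19}. For general polytopes one uses the algorithmic Carath\'eodory theorem \cite{GLS}. These procedures guarantee only one new tight constraint per phase. Exact marginals can also be derived from cost-preserving rounding by linear programming, as in \cite{BZ}.

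\paragraph{Parallel rounding.}
The closest earlier results rely on graph structure. Fractional bipartite matchings and flows can be rounded in NC \cite{GPST,Co}. Mahajan and Varadarajan \cite{MV} and Anari and Vazirani \cite{AV} move from a fractional perfect matching of a planar graph to an integral one by changing many disjoint cycles or closed walks at once. Without such structure, a vertex can be found by optimizing a generic objective. However, linear programming is P-complete \cite{DLR}, the interior point method of \cite{LS} uses about $\sqrt n$ linear solves per digit, and one solve does not give prescribed marginals. Approximate Carath\'eodory algorithms \cite{MPVW} make a number of adaptive optimization calls that is polynomial in $1/\varepsilon$. We know of no earlier unbiased sampler with subpolynomial depth for general ideal formulations.

\paragraph{Random walks and reweighting.}
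Several of our tools are borrowed. Freezing nearly tight constraints during a random walk comes from discrepancy theory \cite{B10,LM}. Polarizing random walks \cite{CHHL} approach a vertex of the cube quickly by taking steps proportional to the slacks, and their analysis uses a concave power of the slack. Ellipsoid-shaped steps appear in the Dikin and John walks \cite{KN,GN}, whose purpose is uniform sampling. Lemma~\ref{lem:weights} is a regularized form of the iteration of Cohen, Cousins, Lee and Yang \cite{CCLY}. Our inner loop combines multiplicative weights \cite{AHK} with least squares, as in \cite{CKMST}. The main new ingredients are the look-ahead recursion and the potential used to analyze it.

\subsection{Contributions}
\begin{itemize}
\item \emph{Parallel vertex sampling for every polytope.} We reach distance $\varepsilon$ from a vertex of $P$ itself, with exact feasibility and exact expectation, in $N^{o(1)}\log(1/\varepsilon)$ rounds (Theorem~\ref{thm:main}).
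\item \emph{Exact sampling for every ideal formulation.} The sampler takes $N^{o(1)}$ rounds in general, and $O(\log^4N)$ rounds when the inequalities have polynomially bounded integer coefficients (Theorem~\ref{thm:exact}).
\item \emph{Deterministic rounding.} In the latter case, a fractional solution can be converted in NC to a binary one of almost the same cost (Theorem~\ref{thm:det}). This gives NC algorithms for coloring, packing and covering.
\end{itemize}

We write $a_i$ for the rows of $A$ and $s_i(x):=\iprod{a_i,x}-b_i$ for the slacks. We assume $N\ge4$ and set $\ell:=\lceil\log_2N\rceil$. The Euclidean and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\Pi_V$ is the orthogonal projection onto $V$. For $t>0$, the numbers $\lfloor t\rfloor_2$ and $\lceil t\rceil_2$ are $t$ rounded down and up to an integer power of two. Section~\ref{sec:frame} presents the algorithms and their analysis, Section~\ref{sec:impl} treats finite precision and inexact input, Section~\ref{sec:apps} gives applications, and Section~\ref{sec:conc} concludes. Proofs are collected in Appendix~\ref{sec:proofs}.

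\section{Sampling Framework}\label{sec:frame}

We measure synchronization in \emph{rounds}. A round consists of a constant number of matrix products, inversions, determinants or null-space computations, together with sums, comparisons, entrywise arithmetic and independent random draws. Arithmetic is exact until Section~\ref{sec:impl}. Algorithm~\ref{alg:main} gives the outer loops, and its subroutines are defined below.

\begin{algorithm}[ht]
\caption{Vertex Sampling}\label{alg:main}
\small
\begin{algorithmic}
\Function{NearVertex}{$p,\varepsilon$}
\State replace $P$ by its smallest face containing $p$; if this face is a point, \Return $p$
\State $x\gets p$
\While{$\max_l\,(H(x)^{-1})_{ll}>\varepsilon^2/N^6$} \Comment{$H$ is defined in \eqref{eq:HD}}
\State $x\gets\textsc{Shrink}(x,1/17)$
\EndWhile
\State \Return $x$
\EndFunction
\Function{ExactSample}{$p$}
\Loop
\State $x\gets\textsc{NearVertex}(p,1/4)$ in version (a), or $x\gets\textsc{Freeze}(p,1/(4N))$ in version (b)
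\State $v\gets\round(x)$
\State with probability $1/2$ \Return $v$; otherwise $p\gets2x-v$
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $P$ be as in \eqref{eq:bip}, with arbitrary real data. For every $p\in P$ and $\varepsilon\in(0,1/2)$, \textsc{NearVertex} returns a random $x\in P$ with $\E x=p$ such that, almost surely, $\|x-v\|_1\le\varepsilon$ for some vertex $v$ of $P$. The expected number of rounds is
\[
2^{O(\sqrt{\log N\log\log N})}\,\log(1/\varepsilon).
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $P$ be ideal and $p\in P$. Then \textsc{ExactSample} returns $X\in P\cap\{0,1\}^n$ with $\E X=p$ in each of the following cases.
\begin{enumerate}
\item[(a)] For arbitrary data, version (a) takes $2^{O(\sqrt{\log N\log\log N})}$ expected rounds.
\item[(b)] If $A$ and $b$ are integral and $|A_{il}|\le\Delta$, version (b) takes $O(\log^4(N\Delta))$ expected rounds.
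\end{enumerate}
\end{theorem}

Part (b) places no restriction on $B$ and $d$. In particular, it applies with $\Delta=1$ to every ideal formulation that consists of equalities and bounds.

\begin{theorem}\label{thm:det}
In the setting of Theorem~\ref{thm:exact}(b), let all data be rational, and let $\Delta$ and $1/\varepsilon$ be polynomially bounded in $N$, with $\varepsilon\in(0,1)$. A deterministic NC algorithm finds a binary point $v$ on the smallest face of $P$ containing $p$ such that $\iprod{c,v}\le\iprod{c,p}+\varepsilon\|c\|_1$.
\end{theorem}

\subsection{Symmetric Steps}

Both samplers use two subroutines. In each, $(u_i)$ is a family of at most $N$ nonzero vectors, which will be constraint normals divided by slacks. The first subroutine builds an ellipsoid that respects all the constraints.

\begin{lemma}\label{lem:weights}
Let $G\succeq0$ and $M(w):=G+\sum_iw_iu_iu_i^\top$. Suppose that every $w>0$ with $\sum_iw_i\le1$ satisfies $M(w)\succ0$ and $\sum_iw_iu_i^\top M(w)^{-1}u_i\le j$. Then in $O(\ell)$ rounds one can compute $w=\textsc{Weights}(G,(u_i),j)$ with
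\[
w>0,\qquad \sum_iw_i\le1,\qquad u_i^\top M(w)^{-1}u_i\le4j\quad\text{for all }i.
\]
\end{lemma}

The second draws a step. Put $\eta:=1/\lceil16\sqrt\ell\,\rceil$ and let $\xi$ be a vector of independent uniform signs. Then $\textsc{Step}(Z,(u_i))$ returns $h=\eta Z\xi$ if $|\iprod{u_i,\eta Z\xi}|\le1/4$ for all $i$, and $h=0$ otherwise.

\begin{lemma}\label{lem:step}
The vectors $h$ and $-h$ have the same distribution. If $\|Z^\top u_i\|\le1$ for all $i$, then $\E\iprod{u_i,h}^2\ge\frac12\eta^2\|Z^\top u_i\|^2$ for all $i$.
\end{lemma}

\subsection{Sampling with Bounded Integer Coefficients}

Algorithm~\ref{alg:freeze} moves in the subspace $V$ that keeps all small slacks constant. Its matrices act on $V$.

\begin{algorithm}[ht]
\caption{Random Walk with Freezing}\label{alg:freeze}
\small
\begin{algorithmic}
\Function{Freeze}{$p,\alpha$}
\State $x\gets p$
\Loop
\State $V\gets\{v\mid Bv=0,\ \iprod{a_i,v}=0\text{ whenever }s_i(x)\le\alpha\}$; \ $k\gets\dim V$
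\State if $k=0$, \Return $x$
\State $u_i\gets\Pi_Va_i/s_i(x)$ for every $i$ with $\Pi_Va_i\ne0$
\State $w'\gets\textsc{Weights}(0,(u_i),k)$; \ $M'\gets\sum_iw'_iu_iu_i^\top$
\State $Z\gets$ the matrix with columns $\lfloor\sqrt{w'_i/(4k)}\rfloor_2\,(M')^{-1}u_i$
\State $x\gets x+\textsc{Step}(Z,(u_i))$
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:freeze}
Let $p\in P$, $\alpha\in(0,1)$ and $|A_{il}|\le\Delta$. After $O(\log^4(N\Delta/\alpha))$ expected rounds, \textsc{Freeze} returns $x\in P$ with $\E x=p$. The rows of $B$ and the vectors $a_i$ with $s_i(x)\le\alpha$ together span $\R^n$.
\end{proposition}

For an ideal formulation with integer data, every slack at a vertex is zero or at least one, and this forces the output to be close to a vertex. In general the conclusion is much weaker. In the triangle with vertices $(0,0)$, $(1,0)$ and $(1,\delta)$, two independent constraints are almost tight at $(1/2,\delta/4)$, yet this point is far from every vertex. Theorem~\ref{thm:main} therefore needs a different method.

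\subsection{Sampling with Arbitrary Coefficients}\label{sec:general}

Let $V$ now be the direction space of the smallest face containing $p$. Replace each $a_i$ by $\Pi_Va_i$ and discard the rows for which this vanishes. All matrices act on $V$, and inverses are extended by zero on $V^\perp$. All points below lie in the relative interior of the face, so the remaining slacks are positive. Define
\begin{equation}\label{eq:HD}
H(x):=\sum_i\frac{a_ia_i^\top}{s_i(x)^2},\qquad
D(x,z):=\tr\Bigl[\bigl(H(x)+H(z)/N\bigr)^{-1}H(x)\Bigr]<n.
\end{equation}
The ellipsoid $\{v\mid v^\top H(x)v\le1\}$ measures the room for symmetric moves from $x$. The quantity $D(x,z)$ is a soft count of the \emph{wide} directions, in which the room at $z$ has not yet shrunk by a factor $\sqrt N$ relative to $x$. The goal of $\textsc{Shrink}(x,j)$ in Algorithm~\ref{alg:shrink} is to reach $D(x,z)\le j$. Its parameters are
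\[
R:=2^{\lceil\sqrt{\ell\log_2\ell}\,\rceil},\qquad \kappa:=256\,\ell R,\qquad T:=\kappa\ell,\qquad T_0:=C_0\ell^6,
\]
where $C_0$ is a sufficiently large absolute integer constant.

\begin{algorithm}[ht]
\caption{Random Walk with Recursive Look-Ahead}\label{alg:shrink}
\small
\begin{algorithmic}
\Function{Shrink}{$x,j$}
\State $z\gets x$
\For{$T_0$ iterations}
\State if $D(x,z)\le j$, \Return $z$
\State $z'\gets\textsc{Shrink}(z,Rj)$ \Comment{look ahead}
\State with probability $1/2$ set $z\gets z'$; otherwise set $z\gets(z+z')/2+\textsc{Probe}(x,z,z',j)$
\EndFor
\State \Return $z$
\EndFunction
\Function{Probe}{$x,z,z',j$}
\State if $D(z,z')>Rj$, \Return $0$
\State $u_i\gets a_i/(s_i(z)+s_i(z'))$; \ $G\gets H(z')/N$; \ $w\gets\textsc{Weights}(G,(u_i),Rj)$
\State draw $\sigma$ uniformly from $\{2^e\mid e\in\mathbb Z,\ |e|\le100\ell\}$; \ $\lambda\gets j/\sigma^2$; \ $k\gets j/(64\ell)$
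\State $W\gets$ the matrix with columns $a_i/s_i(x)$; \ $\varphi_i\gets0$ for all $i$
\For{$t=1,\dots,T$}
\State $q_i\gets2^{\lfloor\varphi_i/\kappa\rfloor}\big/\sum_{i'}2^{\lfloor\varphi_{i'}/\kappa\rfloor}$; \ $M_t\gets G+\sum_i(w_i+q_i)u_iu_i^\top$
\State $F_t\gets\lambda\bigl(M_t+\lambda H(x)\bigr)^{-1}$; \ $\beta_t\gets\bigl\lceil\sqrt{\lambda\max\{k,\tr(F_tH(x))\}}\,\bigr\rceil_2$
\State $Z_t\gets F_tW/\beta_t$; \ $\varphi_i\gets\varphi_i+\lceil\|Z_t^\top u_i\|^2\rceil$
\EndFor
\State $Z\gets\frac1{3T}\sum_tZ_t$; \ \Return $\textsc{Step}(Z,(u_i))$
\EndFunction
\end{algorithmic}
\end{algorithm}

Adapting a step to the last $j$ wide directions by multiplicative weights would normally cost about $n/j$ rounds. The look-ahead point $z'$ has only $Rj$ wide directions relative to $z$, and using $H(z')$ as a preconditioner lowers the cost to about $R$. The resulting step need not be feasible at $z$ or at $z'$, but it is feasible at their midpoint.

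\begin{proposition}\label{prop:probe}
If $D(z,z')\le Rj$, then \textsc{Probe} takes $O(R\ell^2)$ rounds, and $\|Z^\top u_i\|\le1$ for all $i$.
\end{proposition}

\subsection{Sampling Algorithm Analysis}

Fix a call $\textsc{Shrink}(x,j)$ with $j\ge1/17$, and put $k:=j/(64\ell)$. The algorithm commutes with linear changes of coordinates on $V$, so for the analysis we assume $H(x)=I$.

A \emph{certificate} is a family $Y=(y_i)$ of vectors, one for each row. It attempts to express every coordinate through the constraints. With $r:=1-1/\ell$, its residual and its cost at $z$ are
\[
L(Y):=I-\sum_iy_ia_i^\top,\qquad \chi(Y,z):=\Bigl(\sum_i\bigl(\|y_i\|s_i(z)\bigr)^r\Bigr)^{1/r}.
\]
Since $N^{1/r-1}\le4$,
\begin{equation}\label{eq:quasi}
\sum_i\|y_i\|s_i(z)\ \le\ \chi(Y,z)\ \le\ 4\sum_i\|y_i\|s_i(z).
\end{equation}
Thus the exponent $r$ changes the cost only by a constant factor, but it makes each term strictly concave in its slack. With $\zeta:=2^{-18}/N$, define
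\begin{equation}\label{eq:Phi}
\Phi(z):=\min_Y\Bigl\{\frac{\|L(Y)\|_*}{k}+\ln\bigl(1+(\chi(Y,z)/\zeta)^r\bigr)\Bigr\}\ \ge0.
\end{equation}
The minimum is attained because the cost is coercive in $Y$. The algorithm never evaluates $\Phi$.

\begin{lemma}\label{lem:cert}
We have $\Phi(x)\le8\ell$. Every certificate satisfies $D(x,z)\le\|L(Y)\|_*+\sqrt N\,\chi(Y,z)$.
\end{lemma}

The next proposition is the central step. If some $F_t$ has small trace, it provides a much cheaper certificate at $z'$. Otherwise, the step from the midpoint substantially changes the slacks used by the current certificate, and strict concavity lowers the expected cost. The algorithm cannot tell which case holds, so it flips a coin.

\begin{proposition}\label{prop:drift}
Suppose that $\Phi(z)\le32\ell$ and $D(x,z)>j$. Suppose also that the look-ahead point satisfies $\E z'=z$ and $\Pr(D(z,z')\le Rj)\ge1/2$. Then the next iterate $z^+$ satisfies
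\[
\E\,\Phi(z^+)\le\Phi(z)-c_0\ell^{-5}
\]
for an absolute constant $c_0>0$.
\end{proposition}

Each level of the recursion therefore costs a polylogarithmic factor and reduces the number of wide directions by the factor $R$. Our choice of $R$ balances these two effects.

\begin{proposition}\label{prop:shrink}
For every $j\ge1/17$, the output $z$ of $\textsc{Shrink}(x,j)$ lies in the relative interior of the face and satisfies $\E z=x$ and $\Pr(D(x,z)\le j)\ge1/2$. The call takes at most $2^{O(\sqrt{\ell\log\ell})}$ rounds.
\end{proposition}

\section{Implementation Details}\label{sec:impl}

\paragraph{Finite precision.}
On rational input, all weights and scale factors are derived from powers of two. Every quantity in an iteration then has encoding length polynomial in that of the input and the current points. To keep the points short, write $\eta Z\xi$ in an integer basis of $V$ computed from the input rows. Truncate its coordinates toward zero before applying the test in \textsc{Step}. Truncation is an odd map, so the step stays symmetric, and feasibility and expectation stay exact.

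The smallest slack in use decreases by at most a factor two per step. Hence a number of digits polynomial in the input length and the step count makes the change in each $\iprod{u_i,\eta Z\xi}$ exponentially small. Lemma~\ref{lem:step} then holds up to an exponentially small additive error, which the decreases in Proposition~\ref{prop:drift} and in \eqref{eq:Psidrift} absorb. The range of $\sigma$ can be enlarged so that fair coins suffice to draw it.

Rational linear algebra is in NC \cite{BGH,Mu}. The bounds on rounds are therefore bounds on parallel depth, up to a factor polylogarithmic in the input length and $\log(1/\varepsilon)$, with polynomial expected work.

\paragraph{Inexact iterates.}
A first-order method supplies only an approximately feasible point. In the setting of Theorem~\ref{thm:exact}(b), this is enough, and no projection onto $P$ has to be computed.

\begin{proposition}\label{prop:inexact}
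In that setting, let $\alpha\le1/(8N)$ and $p\in[0,1]^n$. Suppose that $\|p-\hat p\|_1\le\alpha/(2\Delta)$ for some unknown $\hat p\in P$. Then $X:=\round(\textsc{Freeze}(p,\alpha))$ belongs to $P$, and $\|\E X-p\|_\infty\le2N\alpha$. The round bound of Proposition~\ref{prop:freeze} still holds.
\end{proposition}

\section{Problem-Specific Analysis}\label{sec:apps}

\paragraph{Ideal BIPs.}
\textsc{ExactSample} can serve as the sampling routine of GFORS. The quality of its samples is controlled by the same penalized objective that GFORS uses in its first-order updates.

\begin{corollary}\label{cor:gfors}
Let $P$ be ideal, $Q$ symmetric, $\rho\ge\lambda_{\max}(Q)$, and $x^*$ optimal for \eqref{eq:bip}. For $p\in P$, put $g:=f(p)+\rho\iprod{p,\one-p}-f(x^*)$. In a batch of $k_b$ independent samples, all are feasible. For every $\delta>0$, the best has value at most $f(x^*)+\delta$ with probability at least $1-(g/\delta)^{k_b}$.
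\end{corollary}

\paragraph{Mixed and non-ideal formulations.}
Theorem~\ref{thm:main} also applies when vertices have fractional coordinates.

\begin{corollary}\label{cor:general}
Let $x:=\textsc{NearVertex}(p,\varepsilon)$.
\begin{enumerate}
\item[(a)] Suppose that the coordinates in a set $J$ are binary at every vertex. Then $\round(x_J)$ extends to a point of $P$, and $\|\E\round(x_J)-p_J\|_1\le\varepsilon$.
\item[(b)] Suppose that $P$ has $m$ constraints besides the bounds. Draw $X$ with independent Bernoulli coordinates of mean $x$. Then $\E X=p$, and with probability at least $1-\varepsilon$, $X$ differs from a point of $P$ in at most $m$ coordinates.
\end{enumerate}
\end{corollary}

\paragraph{Coloring, packing and covering.}
When a suitable fractional point is easy to find, Theorem~\ref{thm:det} gives a complete parallel algorithm. Perfect graphs of bounded clique number have a sequential combinatorial coloring algorithm \cite{CLSS}, but we are not aware of an earlier one in NC.

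\begin{corollary}\label{cor:nc}
The following can be computed in deterministic NC.
\begin{enumerate}
\item[(a)] For fixed $\omega$, an $\omega$-coloring of a perfect graph with clique number $\omega$.
\item[(b)] For fixed $\varepsilon>0$, a $(1\pm\varepsilon)$-approximate solution of a set packing or set covering problem with nonnegative weights whose standard relaxation is ideal.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conc}

Feasible and unbiased sampling needs only $N^{o(1)}$ synchronization rounds on every explicit formulation that admits it at all. Total unimodularity and graph structure are not required. The bounds are asymptotic: the constants in the general algorithm are large, each round costs more than a first-order update, and we have run no experiments. The samplers also take a feasible or nearly feasible point as input and do not solve the relaxation.

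Three questions remain open. We do not know whether polylogarithmically many rounds suffice in Theorem~\ref{thm:main}, whether an exact vertex of an arbitrary polytope can be reached in a subpolynomial number of rounds independent of the data, or whether the method extends to formulations with exponentially many constraints.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Write $\gamma_i(w):=u_i^\top M(w)^{-1}u_i$. Start from $w_i^0=1/N$ and iterate
\[
w_i^{t+1}:=\lfloor w_i^t\gamma_i(w^t)/j\rfloor_2 .
\]
By hypothesis, each $w^t$ is positive with sum at most one. Hence $\prod_{t<\ell}\gamma_i(w^t)/(2j)\le w_i^\ell/w_i^0\le2^\ell$, and the geometric mean of the numbers $\gamma_i(w^t)$, $t<\ell$, is at most $4j$. Return $w:=\frac1\ell\sum_{t<\ell}w^t$. The function $1/\gamma_i(w)=\min\{v^\top M(w)v\mid\iprod{u_i,v}=1\}$ is concave in $w$. Concavity and the AM--GM inequality give $1/\gamma_i(w)\ge1/(4j)$.
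\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Replacing $\xi$ by $-\xi$ replaces $h$ by $-h$. By Hoeffding's inequality, the step is rejected with probability at most $2N\exp(-1/(32\eta^2))\le2N^{-7}\le1/12$. The variable $\iprod{Z^\top u_i,\xi}$ has second moment $\|Z^\top u_i\|^2$ and fourth moment at most $3\|Z^\top u_i\|^4$. By Cauchy--Schwarz, rejection removes at most a fraction $\sqrt{3/12}=1/2$ of the second moment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
Call a row \emph{active} if $\Pi_Va_i\ne0$. Active rows have slack greater than $\alpha$. The vectors $u_i$ span $V$ because $A$ contains the bounds, so Lemma~\ref{lem:weights} applies with $j=k$. By construction,
\begin{equation}\label{eq:ZZ}
(M')^{-1}/(16k)\preceq ZZ^\top\preceq(M')^{-1}/(4k),
\end{equation}
and thus $\|Z^\top u_i\|\le1$. A step multiplies an active slack by $1+\delta_i$, where $\delta_i:=\iprod{u_i,h}\in[-1/4,1/4]$, and leaves the other slacks unchanged. The iterates therefore form a martingale in $P$, and $V$ never grows.

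Put $U:=2\Delta\sqrt n/\alpha$. This bounds $\|a_i\|/s_i$ for every active row, both before and after the step. For positive weights $w$ with sum at most one, let $M:=\sum_iw_iu_iu_i^\top$ and define
\[
\Psi(x,V,w):=-\ln\det\nolimits_V\bigl(M/(3U^2)\bigr),
\]
with $\Psi=0$ if $k=0$. In each iteration, let $w$ be whichever of $w'$ and the previous $w$ gives the smaller $\Psi$; initially take $w=w'$. Then $\det M\ge\det M'$.

Since $M\preceq U^2I$, we have $\Psi\ge k$. The rows $x_l\ge0$ have slack at most one, so Lemma~\ref{lem:weights} gives $\tr(M')^{-1}\le4kn$. By AM--GM, $\det M'\ge(4n)^{-k}$. Consequently,
\begin{equation}\label{eq:Psirange}
k\le\Psi\le k\Lambda,\qquad\Lambda:=\ln(12nU^2).
\end{equation}

For a $k$-set $S$ of active rows, let $d_S$ be the squared determinant of $(u_i)_{i\in S}$ in $V$, and let $w_S:=\prod_{i\in S}w_i$. By Cauchy--Binet, the numbers $w_Sd_S/\det M$ form a probability distribution on such sets. Let $\tau_i$ be the probability that $i\in S$, so that $\sum_i\tau_i=k$. The step multiplies $\det M$ by $\E_S\prod_{i\in S}(1+\delta_i)^{-2}$. Jensen's inequality gives
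\begin{equation}\label{eq:Psistep}
\Psi(x+h,V,w)\le\Psi(x,V,w)+2\sum_i\tau_i\ln(1+\delta_i).
\end{equation}
Passing to a subspace of $V$ compresses a matrix with eigenvalues in $(0,1/3]$. By interlacing, this cannot increase $\Psi$.

Next, $\E_S\,d_S^{-1}\le\sum_Sw_S/\det M\le1/(k!\det M)$. Using AM--GM and then the convexity of $t\mapsto t^{-1/k}$, we obtain
\[
\sum_i\tau_iu_i^\top(M')^{-1}u_i
=\E_S\sum_{i\in S}u_i^\top(M')^{-1}u_i
\ge k\,\E_S\Bigl(\frac{d_S}{\det M'}\Bigr)^{1/k}
\ge k\,(k!)^{1/k}\ge\frac{k^2}{e}.
\]
By \eqref{eq:ZZ}, it follows that
\begin{equation}\label{eq:excite}
\sum_i\tau_i\|Z^\top u_i\|^2\ge\frac k{16e}.
\end{equation}
Symmetry gives $\E[2\ln(1+\delta_i)]=\E\ln(1-\delta_i^2)\le-\E\delta_i^2$. Together with Lemma~\ref{lem:step} and \eqref{eq:Psirange}--\eqref{eq:excite}, this shows that the next value $\Psi^+$ satisfies
\begin{equation}\label{eq:Psidrift}
\E\Psi^+\le\Psi-\frac{\eta^2k}{32e}\le\Bigl(1-\frac{\eta^2}{32e\Lambda}\Bigr)\Psi .
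\end{equation}
Initially $\Psi\le n\Lambda$, and the algorithm has stopped once $\Psi<1$. By Markov's inequality, it takes $O(\ell\Lambda\log(n\Lambda))$ expected iterations, each of $O(\ell)$ rounds. Optional stopping gives $\E x=p$, and the spanning property is the stopping condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
If $w>0$ has sum at most one, then $X:=\sum_iw_iu_iu_i^\top\preceq H(z)$. The quantity
\[
\tr[(G+X)^{-1}X]=\dim V-\tr[(G+X)^{-1}G]
\]
is increasing in $X$, so it is at most $D(z,z')\le Rj$. Lemma~\ref{lem:weights} therefore applies, and $u_i^\top M_t^{-1}u_i\le4Rj$ for all $i$ and $t$.

Use coordinates with $H(x)=WW^\top=I$. Then $0\prec F_t\preceq I$ and $M_tF_t\preceq\lambda I$. Put $g_i:=\|Z_t^\top u_i\|^2=u_i^\top F_t^2u_i/\beta_t^2$. We have
\[
g_i\le\frac{u_i^\top F_tu_i}{\lambda k}\le\frac{4Rj}k=\kappa,
\qquad
\sum_iq_ig_i\le\frac{\tr(M_tF_t^2)}{\lambda\tr F_t}\le1 .
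\]
Let $\Gamma:=\sum_i2^{\varphi_i/\kappa}$, so that $2^{\varphi_i/\kappa}\le2q_i\Gamma$. Since $2^a\le1+a$ for $a\in[0,1]$, one iteration multiplies $\Gamma$ by at most
\[
1+\frac2\kappa\sum_iq_i\lceil g_i\rceil\le1+\frac4\kappa .
\]
At the end, $\Gamma\le Ne^{4\ell}\le2^{7\ell}$, and hence $\varphi_i\le7T$. Convexity of the squared norm gives $\|Z^\top u_i\|^2\le7/9$. The number of rounds is $O(\ell+T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
The certificate $y_i=a_i/s_i(x)^2$ has zero residual and $\|y_i\|s_i(x)\le1$, because $H(x)=I$. Hence $\Phi(x)\le\ln(1+N/\zeta)=\ln(1+2^{18}N^2)\le8\ell$.

For the second claim, let $F:=(I+H(z)/N)^{-1}$. Then $F\preceq I$ and $F^2\preceq F\preceq NH(z)^{-1}$. Since $a_i^\top H(z)^{-1}a_i\le s_i(z)^2$, we get $\|Fa_i\|\le\sqrt N s_i(z)$. Therefore
\[
D(x,z)=\tr F=\tr(L(Y)F)+\sum_i\iprod{y_i,Fa_i}\le\|L(Y)\|_*+\sqrt N\sum_i\|y_i\|s_i(z),
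\]
and \eqref{eq:quasi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Fix a minimizer $Y$ in \eqref{eq:Phi}, and write $L:=L(Y)$, $\chi:=\chi(Y,z)$ and $C:=(\chi/\zeta)^r$. Note that $1/2\le r<1$.

\emph{Step 1: the size of the certificate.}
From $\Phi(z)\le32\ell$ we get $\|L\|_*\le32\ell k=j/2$, so $\|L\|_*+k\le j$. If $C<64$, then $\sqrt N\chi\le2^{12}\sqrt N\zeta\le1/64<j/2$. Lemma~\ref{lem:cert} would then give $D(x,z)\le j$, contrary to the hypothesis. Thus $64\le C\le e^{32\ell}$ and $\zeta\le\chi\le e^{64\ell}$. In particular, the range of $\sigma$ in \textsc{Probe} contains a value $\sigma_*$ with
\begin{equation}\label{eq:sigma}
2^{-16}\chi<\sigma_*\le2^{-15}\chi .
\end{equation}

\emph{Step 2: a tangent bound.}
Let $\pi_i:=(\|y_i\|s_i(z)/\chi)^r$, so that $\sum_i\pi_i=1$. Let $\psi(\theta):=1+r(\theta-1)-\theta^r$. This function is convex and nonnegative on $(0,\infty)$, and $\psi(1)=0$. For a point $\hat z$ of the relative interior, put $\theta_i(\hat z):=s_i(\hat z)/s_i(z)$ and
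\[
\lin(\hat z):=\frac{rC}{1+C}\sum_i\pi_i\bigl(\theta_i(\hat z)-1\bigr),\qquad
\gain(\hat z):=\Phi(z)+\lin(\hat z)-\Phi(\hat z).
\]
The function $\lin$ is affine, vanishes at $z$, and is at least $-1$. We have $(\chi(Y,\hat z)/\zeta)^r=C\sum_i\pi_i\theta_i(\hat z)^r$. Using $Y$ as a certificate at $\hat z$, and bounding the logarithm by its tangent, gives
\begin{equation}\label{eq:gain}
\gain(\hat z)\ge\frac C{1+C}\sum_i\pi_i\psi(\theta_i(\hat z))\ge\frac12\sum_i\pi_i\psi(\theta_i(\hat z))\ge0 .
\end{equation}
The coin is independent of $z'$ and the probe step is symmetric, so $\E z^+=z$. Hence
\[
\Phi(z)-\E\,\Phi(z^+)=\E\gain(z^+).
\]
Now fix $z'$ with $D(z,z')\le Rj$. Consider the matrices $M_t$, $F_t$ and $Z$ that \textsc{Probe} computes when $\sigma=\sigma_*$. They involve no further randomness. There are two cases.

\emph{Step 3: the case $\tr F_t\le\|L\|_*+k$ for some $t$.}
Write $M_t=\sum_i\mu_ia_ia_i^\top$, where
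\[
\mu_i:=\frac1{Ns_i(z')^2}+\frac{w_i+q_i}{(s_i(z)+s_i(z'))^2},\qquad\text{so that}\quad\sum_i\mu_is_i(z')^2\le3 .
\]
Define a certificate $Y'$ by $y_i':=\mu_i(M_t+\lambda I)^{-1}a_i$. Then $L(Y')=F_t$, whose nuclear norm is $\tr F_t\le j$. By Cauchy--Schwarz,
\[
\sum_i\|y'_i\|s_i(z')\le\sqrt{3\tr[M_t(M_t+\lambda I)^{-2}]}\le\sqrt{3\tr F_t/\lambda}\le\sqrt3\,\sigma_* .
\]
By \eqref{eq:quasi} and \eqref{eq:sigma}, $\chi(Y',z')\le8\sigma_*\le2^{-12}\chi$. It follows that
\[
1+(\chi(Y',z')/\zeta)^r\le1+C/64\le C/32<e^{-3}(1+C).
\]
Thus, on passing from $(Y,z)$ to $(Y',z')$, the first term of \eqref{eq:Phi} rises by at most $1$ and the second falls by at least $3$. Hence $\Phi(z')\le\Phi(z)-2$, and so $\gain(z')\ge1$.

\emph{Step 4: the case $\tr F_t>\|L\|_*+k$ for all $t$.}
Here $\beta_t<2\sqrt{\lambda\tr F_t}$. Also $\tr(LF_t)\le\|L\|_*$, because $0\prec F_t\preceq I$. The function $m\mapsto(m-\|L\|_*)/\sqrt m$ is increasing, so
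\[
\frac{\tr[(I-L)F_t]}{\beta_t}\ge\frac{k}{2\sqrt{\lambda(\|L\|_*+k)}}\ge\frac k{2\sqrt{\lambda j}}=\frac{\sigma_*}{128\,\ell}.
\]
Let $\bar F:=\frac1{3T}\sum_tF_t/\beta_t$. Since $Z=\bar FW$ and $WW^\top=I$, we have $\|Z^\top a_i\|=\|\bar Fa_i\|$. Therefore
\[
\sum_i\|y_i\|\,\|Z^\top a_i\|\ge\sum_i\iprod{y_i,\bar Fa_i}=\tr[(I-L)\bar F]\ge\frac{\sigma_*}{384\,\ell}\ge\frac{2^{-25}\chi}\ell .
\]
Put $\bar z:=(z+z')/2$, $\theta_i:=\theta_i(\bar z)$ and $\nu_i:=\|Z^\top u_i\|$. Proposition~\ref{prop:probe} gives $\nu_i\le1$. We have $\|Z^\top a_i\|=2\theta_i\nu_is_i(z)$ and $\|y_i\|s_i(z)=\chi\pi_i^{1/r}\le\chi\pi_i$. Hence
\begin{equation}\label{eq:hit}
\sum_i\pi_i\theta_i\nu_i\ge2^{-26}/\ell .
\end{equation}

Let $h$ be the probe step. Then $\theta_i(\bar z+h)=\theta_i(1+\delta_i)$, where $\delta_i:=2\iprod{u_i,h}\in[-1/2,1/2]$ is symmetric. Lemma~\ref{lem:step} gives $\E\delta_i^2\ge2\eta^2\nu_i^2$. Put $a:=r(1-r)\ge1/(2\ell)$. All nonconstant even coefficients in the binomial series of $(1+\delta)^r$ are negative, so $\E(1+\delta_i)^r\le1-\frac a2\E\delta_i^2$. Consequently,
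\begin{equation}\label{eq:psi}
\E\,\psi(\theta_i(1+\delta_i))=\psi(\theta_i)+\theta_i^r\bigl(1-\E(1+\delta_i)^r\bigr)\ge\psi(\theta_i)+a\eta^2\theta_i^r\nu_i^2\ge\tfrac12a\eta^2\theta_i\nu_i^2 .
\end{equation}
The last inequality holds for $\theta_i\le2$ because then $\theta_i^r\ge\theta_i/2$. For $\theta_i\ge2$, note that $\psi''\ge a/4$ on $[1,2]$, so $\psi(2)\ge a/8$. Convexity then gives $\psi(\theta_i)\ge(\theta_i-1)\psi(2)\ge a\theta_i/16$, which suffices because $\eta\le1/16$.

If $\sum_i\pi_i\theta_i\ge2$, then \eqref{eq:gain} and Jensen's inequality give $\E_h\gain(\bar z+h)\ge\psi(2)/2\ge a/16$. Otherwise, Cauchy--Schwarz and \eqref{eq:hit} give $\sum_i\pi_i\theta_i\nu_i^2\ge2^{-53}\ell^{-2}$, and we apply \eqref{eq:gain} and \eqref{eq:psi}. In both situations,
\[
\E_h\gain(\bar z+h)=\Omega(\ell^{-4}).
\]

\emph{Step 5: conclusion.}
The look-ahead succeeds with probability at least $1/2$. In the case of Step 3, the algorithm then moves to $z'$ with probability $1/2$. In the case of Step 4, it chooses the midpoint and draws $\sigma_*$ with probability $\Omega(1/\ell)$. The gain is nonnegative in every outcome by \eqref{eq:gain}. Hence $\E\gain(z^+)=\Omega(\ell^{-5})$.
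\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
We use induction on the recursion depth. If $j\ge n$, the call returns $x$ at once. Otherwise, assume the statement for $Rj$. A probe step changes each slack at the midpoint by at most half its value, so all iterates remain in the relative interior. They form a martingale, because $\E z'=z$, the coin is independent of $z'$, and the step is symmetric. Thus the output has expectation $x$.

Let $z_t$ be the iterate after $t$ iterations. Let $\tau$ be the first $t\le T_0$ with $D(x,z_t)\le j$ or $\Phi(z_t)>32\ell$, and put $\tau=\infty$ if there is none. By Proposition~\ref{prop:drift},
\[
\Phi(z_{t\wedge\tau})+c_0\ell^{-5}(t\wedge\tau),\qquad 0\le t\le T_0,
\]
is a nonnegative supermartingale. By Lemma~\ref{lem:cert}, it starts at a value of at most $8\ell$. If $C_0\ge32/c_0$, Markov's inequality gives
\[
\Pr(\tau>T_0)\le1/4,\qquad\Pr\bigl(\Phi(z_{T_0\wedge\tau})>32\ell\bigr)\le1/4 .
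\]
Outside these two events, $D(x,z_\tau)\le j$ and the algorithm returns $z_\tau$.

There are at most $m:=\lceil\log(17n)/\log R\rceil=O(\sqrt{\ell/\log\ell})$ nontrivial levels. Each call makes at most $T_0$ recursive calls and $T_0$ probes. By Proposition~\ref{prop:probe}, the number of rounds is $O(R\ell^2T_0^m)=2^{O(\sqrt{\ell\log\ell})}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The smallest face containing $p$ is obtained by turning the inequalities that are tight at $p$ into equalities. Its vertices are vertices of $P$. Assume that it is not a point, and use the notation of Section~\ref{sec:general}. Define
\[
\mathcal K(x):=\{v\in V\mid|\iprod{a_i,v}|\le s_i(x)\text{ for all }i\},\qquad
\mathcal E(x):=\{v\in V\mid v^\top H(x)v\le1\}.
\]
Then $\mathcal E(x)\subseteq\mathcal K(x)\subseteq\sqrt N\,\mathcal E(x)$. In the original coordinates, let $\omega(x):=\sum_{l=1}^n\max_{v\in\mathcal K(x)}v_l$. This function is positive and at most $n$. It is concave because the constraints defining $\mathcal K(x)$ are jointly convex in $(x,v)$.

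Let $z:=\textsc{Shrink}(x,1/17)$. With probability at least $1/2$ we have $D(x,z)\le1/17$, which implies $H(z)\succeq16N\,H(x)$. In that event,
\[
\mathcal K(z)\subseteq\sqrt N\,\mathcal E(z)\subseteq\tfrac14\mathcal E(x)\subseteq\tfrac14\mathcal K(x).
\]
Thus $\vartheta:=\omega(z)/\omega(x)$ satisfies $\Pr(\vartheta\le1/4)\ge1/2$, while concavity gives $\E\vartheta\le1$. It follows that
\[
\E\sqrt\vartheta=\tfrac12(1+\E\vartheta)-\tfrac12\E(1-\sqrt\vartheta)^2\le\tfrac{15}{16}.
\]
Since $\sqrt{(H(x)^{-1})_{ll}}=\max_{v\in\mathcal E(x)}v_l\le\omega(x)$, the loop has ended once $\omega(x)\le\varepsilon/N^3$. It therefore survives $t$ calls with probability at most $(15/16)^t\sqrt{nN^3/\varepsilon}$. The expected number of calls is $O(\log(N/\varepsilon))$, and Proposition~\ref{prop:shrink} gives the round bound. Optional stopping gives $\E x=p$.

At termination, every $v\in\mathcal K(x)$ has $\|v\|_1\le n\sqrt N\varepsilon/N^3$. By Carath\'eodory's theorem, $x$ is a convex combination of vertices of the face in which some vertex $v_1$ has weight $\lambda_1\ge1/(n+1)$. Both points $x\pm\lambda_1(v_1-x)$ lie in the face; the second is obtained by replacing $v_1$ by $x$ in the combination. Hence $\lambda_1(v_1-x)\in\mathcal K(x)$. Since $N\ge2n$,
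\[
\|x-v_1\|_1\le(n+1)\,n\sqrt N\varepsilon/N^3\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In one pass of the loop, write $x=\sum_u\lambda_uu$ as a convex combination of vertices of $P$. We claim that some vertex $v$ has $\lambda_v\ge3/4$.

In version (a), let $v$ be the vertex given by Theorem~\ref{thm:main}. All vertices are binary, so
\[
1-\lambda_v\le\sum_u\lambda_u\|u-v\|_1=\|x-v\|_1\le1/4.
\]
In version (b), let $S:=\{i\mid s_i(x)\le\alpha\}$, where $\alpha=1/(4N)$. At each vertex, $\sum_{i\in S}s_i$ is a nonnegative integer, and at $x$ it is at most $N\alpha$. The vertices at which all rows of $S$ are tight therefore have total weight at least $1-N\alpha=3/4$. By the spanning property in Proposition~\ref{prop:freeze}, there is only one such vertex. This proves the claim.

It follows that $v=\round(x)$ and $2x-v\in P$. The coin flip preserves the expectation, and the number of passes is geometric with mean two. Optional stopping gives $\E X=p$. The round bounds follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:freeze}.
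\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Run \textsc{Freeze} with $\alpha=\varepsilon/N$ and with the additional equality $\iprod{c,x}=\iprod{c,p}$. Maintain the weights $w$ from the proof of Proposition~\ref{prop:freeze}, which does not use ideality. We first remove the randomness from each step.

We use the following result \cite{Si}. Suppose that we are given polynomially many automata of polynomial size, all reading the same string of at most $N$ bits in the same order, and an inverse polynomial tolerance. Then one can construct in NC a multiset $\Xi$ of polynomially many strings such that the final state of each automaton has the same distribution under $\Xi$ as under uniform bits, up to that tolerance in total variation.

Round the entries of each $Z^\top u_i$ to multiples of $N^{-4}$. This changes $\iprod{Z^\top u_i,\xi}$ by at most $N^{-3}$, and the partial sums of the rounded inner product take polynomially many values. Apply the result to the automata that track these sums, with tolerance $N^{-4}$, and close $\Xi$ under negation. By Hoeffding's inequality and a union bound, a step drawn from $\Xi$ is rejected with probability $O(N^{-3})$. Since $\iprod{Z^\top u_i,\xi}^2\le N$,
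\[
\E_\Xi\iprod{u_i,h}^2\ge\eta^2\bigl(\|Z^\top u_i\|^2-O(N^{-2})\bigr).
\]
By repeating rows, we may assume that $N$ exceeds a large constant. Then \eqref{eq:Psistep} and \eqref{eq:excite} show that some $\xi\in\Xi$ decreases $\Psi$ by $\Omega(\eta^2k)$. We find it by evaluating all the determinants in parallel. By \eqref{eq:Psirange}, polylogarithmically many such steps suffice. Section~\ref{sec:impl} bounds the encoding lengths.

At termination, let $S:=\{i\mid s_i(x)\le\alpha\}$, and let $F$ be the face of $P$ on which all rows of $S$ are tight. As in the preceding proof, $F$ carries weight at least $1-\varepsilon$ in any vertex decomposition of $x$. In particular, $F$ is nonempty. Only one equality was added, so the rows of $B$ and $S$ have rank at least $n-1$. Hence $F$ is a point or a segment, whose endpoints are found by a linear solve and a ratio test.

Let $v$ be the cheaper endpoint. Then $\iprod{c,p}=\iprod{c,x}\ge\iprod{c,v}-\varepsilon\|c\|_1$. Every row tight at $p$ belongs to $S$, so $v$ lies on the required face.
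\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inexact}]
Rows violated at $p$ are frozen from the start, and the potential argument for Proposition~\ref{prop:freeze} is unchanged. Consider $\hat x:=x+\hat p-p$, which satisfies the equalities. A row frozen at the start has $s_i(\hat x)=s_i(\hat p)\ge0$. Every other row always has $s_i(x)>3\alpha/4$, and $|s_i(\hat x)-s_i(x)|\le\alpha/2$. Hence $\hat x\in P$.

At termination, the frozen rows have $s_i(\hat x)\le3\alpha/2$. As in the proof of Theorem~\ref{thm:exact}(b), one vertex $v$ has weight at least $1-\frac32N\alpha$ in a decomposition of $\hat x$. Therefore $\|x-v\|_\infty\le2N\alpha\le1/4$. Thus $X=v$, and the bound on $\E X$ follows from $\E x=p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gfors}]
The function $f(x)+\rho\iprod{x,\one-x}$ is concave and agrees with $f$ at binary points. By Theorem~\ref{thm:exact} and Jensen's inequality, the nonnegative variable $f(X)-f(x^*)$ has mean at most $g$. Apply Markov's inequality to each sample.
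\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $v$ be a vertex with $\|x-v\|_1\le\varepsilon$. In (a), we have $\round(x_J)=v_J$, and the claim follows from $\E x=p$. In (b), the vertex $v$ has at most $m$ fractional coordinates. Given $x$, the probability that $X$ differs from $v$ on any other coordinate is at most $\|x-v\|_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
(a) List the at most $n^\omega$ cliques in parallel. For a perfect graph, the bounds and the inequalities $\sum_{l\in K}x_l\le1$, one for each clique $K$, define an ideal polytope \cite{Ch}. The point $\one/\omega$ belongs to it and is tight on every clique of size $\omega$. Theorem~\ref{thm:det} therefore returns a stable set that meets all these cliques. Give this set one color and delete it. The remaining graph is perfect with clique number $\omega-1$, so $\omega$ repetitions suffice.

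(b) For fixed $\varepsilon$, the algorithm of Luby and Nisan \cite{LN} computes in NC a feasible $(1\pm\varepsilon)$-approximate solution $p$ of a packing or covering linear program. By ideality, the fractional and binary optima have the same value $\mathrm{OPT}$.

For packing, every unit vector is feasible, so $\|c\|_1\le n\,\mathrm{OPT}$. For covering, delete the variables with $c_l>\iprod{c,p}$, solve again, and truncate the entries at one. The deletion passes to a face containing every binary optimum, and afterwards $\|c\|_1\le(1+\varepsilon)n\,\mathrm{OPT}$. In both cases, apply Theorem~\ref{thm:det} with tolerance $\varepsilon/n$, using $-c$ for packing, and rescale $\varepsilon$.
\end{proof}

\end{document}
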